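# Making Soft Label Relations Exact: Stability of Label Graphs in Weak Indirect Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak Indirect Supervision (WIS) relies on a label graph, which declares each pair of labels exclusive, overlapping or nested. The graph is defined by exact relations between sets, yet real labels, supervision sources and label models obey it only approximately. We ask whether labels that nearly obey each relation are close to labels that obey all of them. Suppose that each relation fails on at most an $\varepsilon$ fraction of the data and that at most $w$ labels overlap pairwise. We show that the whole graph can be enforced by changing each label on at most a $2\sqrt{w\varepsilon}$ fraction of the data. This bound does not depend on the number of labels, and it is optimal up to a constant for small $\varepsilon$. For every tree taxonomy, we determine the worst-case cost within a constant factor. The rate $\sqrt{w\varepsilon}$ persists when the graph must itself be read off from the data. Without a bound on overlap, no size-free guarantee exists, and the worst case is equivalent to the Ruzsa–Szemerédi problem on induced matchings.

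## 1 Introduction

Weak supervision builds training sets from noisy sources instead of manual annotation (Ratner et al., 2016). Zhang et al. (2022) extended it to sources that cannot output any target class. Their WIS framework connects such sources to the task through a *label graph*, which records facts such as "husky is subsumed by dog" and "dog excludes wolf".

The graph plays two roles in that work. Its definition treats labels as sets with exact relations. The Probabilistic Label Relation Model (PLRM) built on it treats each relation as a soft pairwise penalty. The soft view matches practice: some animals count as both dog and wolf, and a husky detector sometimes fires when a dog detector does not.

This paper asks whether the two views agree. *If every relation is almost true, is every label almost a set for which the whole graph is true?* The difficulty is scale. The LSHTC-3 hierarchy used by Zhang et al. has 36,504 labels, and each label may take part in tens of thousands of relations. Even if each relation fails on only 0.1% of the data, a union bound says nothing.

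The answer depends on the *overlapping* relation, the only one of the four that forbids nothing. When few labels overlap pairwise, failures cannot accumulate on any label, however large the graph is. When many do, labels can pass every pairwise check and still be far from any labeling that the graph allows.

**Summary of Contributions.**

- We formulate the stability problem for label graphs and prove the sharp bound $2\sqrt{w\varepsilon}$, attained by a polynomial-time repair (Theorem 1).
- We determine the worst-case repair cost of every tree taxonomy at every violation rate, up to a universal constant (Theorem 2).
- We obtain the same square-root rate without assuming that a consistent graph is known or exists (Theorem 3). In particular, labels that are pairwise almost nested or disjoint are close to an exact tree.
- We show that the unrestricted problem is equivalent to the Ruzsa–Szemerédi problem (Theorem 4).

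## 2 Related Work

Table 1 compares our bounds with those that follow from existing repair methods. We know of no earlier study of the question in this form.

*Table 1: Largest fraction of the data on which any one label is changed, when each relation fails with probability at most $\varepsilon$. There are $n$ labels; $\Delta$ and $h$ are the branching and height of a tree.*

| Label graph | From known repairs | This paper |
|---|---|---|
| At most $w$ pairwise overlapping labels | $(n-1)\varepsilon$ | $2\sqrt{w\varepsilon}$ |
| Tree | $\Delta h\varepsilon$ | $\Theta(\min\{\sqrt\varepsilon,\Delta\varepsilon\}+\varepsilon\log\min\{h,1/\varepsilon\})$ |
| Chain | $\varepsilon\log_2 h$ | $\Theta(\varepsilon\log\min\{h,1/\varepsilon\})$ |
| Not given | none known to us | $17\sqrt{w\varepsilon}$ |

**Label Relations:** Deng et al. (2014) enforce hierarchy and exclusion as hard constraints, and Ding et al. (2015) soften them into an Ising model. Giunchiglia and Lukasiewicz (2020) build classifiers whose outputs respect a hierarchy. Platanios et al. (2017) use violated relations to estimate error rates without labels. We bound how much inconsistency can remain hidden behind small pairwise violation rates.

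**Monotonicity Testing:** The closest mathematics is in property testing. Fischer et al. (2002) relate monotonicity on posets to 2-CNF assignments and vertex covers. They give efficient testers for special posets and derive lower bounds from Ruzsa–Szemerédi graphs. Our Lemma 1 and Theorem 4(a) use their ideas, and our chain repair uses the binary search of Ergün et al. (2000). Those works measure the fraction of wrong labels in one assignment. We control every label at once, over a distribution of assignments, from pairwise information alone. Theorem 4(b) is in the spirit of the link between matching covers and Ruzsa–Szemerédi graphs found by Goel et al. (2012).

**Fitting Hierarchies:** Transitivity editing (Weller et al., 2012) and tree fitting (Cohen-Addad et al., 2021) modify pairwise relations or distances, whereas we modify the labels of data points. Chatterjee and Sloman (2021) prove a size-free stability theorem for tree-like similarities in an average sense. Theorem 3 is an analogue for families of sets, with a guarantee for each set and the optimal rate.

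## 3 Preliminary: Label Graphs

**Definitions and notations.** The labels, seen and unseen, are $1,\dots,n$. We write $i\prec j$ if $i$ is subsumed by $j$, and $i\perp j$ if they are exclusive. All other pairs are overlapping. A label graph $G$ is *consistent* if some nonempty sets have exactly these relations. By Lemma 1, this is equivalent to

$$\prec \text{ is a strict partial order},\qquad \perp \text{ is symmetric and irreflexive},\qquad i\prec j\perp l\ \Rightarrow\ i\perp l. \tag{1}$$

All graphs below are consistent. The *width* $w$ of $G$ is the largest number of pairwise overlapping labels.

**Valid assignments.** An assignment $z\in\{0,1\}^n$ says which labels are on for a data point. It *violates* the pair $\{i,j\}$ in two cases:

- $i\perp j$ and $z_i=z_j=1$;
- $i\prec j$, $z_i=1$ and $z_j=0$.

These are the configurations that PLRM penalizes. An assignment is *valid* if it violates no pair.

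## 4 Stability of Label Graphs

Let $Z$ be a random assignment. It may be the true labels of a random data point, the outputs of the sources, or a sample from a label model. We assume nothing about its distribution.

**Definition 1 (Violation rate and repair cost).** The *violation rate* of $Z$ is the largest probability with which it violates any one pair. A *repair* is a valid random assignment $Z'$ jointly distributed with $Z$. The *repair cost* is

$$\delta(G,Z)=\min_{Z'}\ \max_i\ \Pr[Z'_i\ne Z_i].$$

Let $\delta_G(\varepsilon)$ be the largest repair cost among all $Z$ with violation rate at most $\varepsilon$.

The cost has to be measured per label. If two random labels are on among $n$ exclusive ones, every data point needs a change, although the violation rate is $1/\binom n2$.

A repair also gives a realization in the sense of Zhang et al. Replace $Z'$ by a uniform valid assignment with arbitrarily small probability. The events $\{Z'_i=1\}$ then have exactly the relations of $G$, including its overlaps.

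**What unlabeled data reveal.** Suppose that $Z$ lists the outputs of one source per label and that the true labels are valid. The truth is then a repair, so some source has error rate at least $\delta(G,Z)$. This is the strongest such conclusion that the graph and the outputs support. A pairwise violation rate of $\varepsilon$ shows only that $\delta(G,Z)\ge\varepsilon/2$. Our question is how much the pairwise checks can miss.

## 5 Repairing Soft Label Relations

### 5.1 A Baseline Repair

One can erase every label that belongs to a violated pair and fill in the erased values validly (Lemma 1). This costs at most $(n-1)\varepsilon$. In a tree, one can instead walk down from the root, always entering the first child that is on. This costs at most $\Delta h\varepsilon$. Both methods ignore the distribution of $Z$, so they may keep sacrificing the same label.

### 5.2 Balanced Repair

To spread the changes across labels, we repair all data points $z^1,\dots,z^N$ together. We solve the linear program

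$$\min_{c\ge0,\ \lambda}\ \lambda\quad\text{s.t.}\quad c_{si}+c_{sj}\ge1\ \text{ if } z^s \text{ violates }\{i,j\},\qquad \frac1N\sum_s c_{si}\le\lambda\ \text{ for all } i. \tag{2}$$

We then erase label $i$ on point $s$ whenever $c_{si}\ge1/2$, and fill in the erased values by Lemma 1.

**Theorem 1.**

*(a) Every label graph of width at most $w$ satisfies*

$$\delta_G(\varepsilon)\le2\sqrt{w\varepsilon}.$$

*If $Z$ is uniform on a dataset and has violation rate at most $\varepsilon$, the balanced repair changes each label on at most a $2\min\{\sqrt{w\varepsilon},\,\delta(G,Z)\}$ fraction of the points.*

*(b) For every $w\ge1$ and $0<\varepsilon\le4^{-w}/w$, some label graph of width at most $w$ has $\delta_G(\varepsilon)\ge\sqrt{w\varepsilon}/10$.*

**Interpreting the Bound.** For bounded width, the repair cost lies between half the violation rate and a constant times its square root. Pairwise checks, which are what PLRM's relation factors encode, therefore detect all substantial inconsistency. The balanced repair is also within a factor 2 of optimal on every dataset, so it inherits the bounds below.

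### 5.3 Tree Taxonomies

A label graph of width 1 is a *tree taxonomy*. Indeed, two labels above a common label cannot be exclusive, so they are nested and $\prec$ is a forest order. Add a virtual root above the maximal labels. Let $\Delta$ be the largest number of children of a node, and let $h$ be the largest number of labels in a chain.

**Theorem 2.** *For every tree taxonomy with at least two labels and every $0<\varepsilon\le1/2$,*

$$\frac B8\le\delta_G(\varepsilon)\le14B,\qquad\text{where}\quad B=\min\{\sqrt\varepsilon,\Delta\varepsilon\}+\varepsilon\log_2\min\{h,1/\varepsilon\}.$$

Branching and depth thus contribute additively, and depth enters only through its logarithm. A large flat label set costs order $\sqrt\varepsilon$, and a long chain costs order $\varepsilon\log(1/\varepsilon)$. A balanced binary tree on $n$ labels costs $O(\varepsilon\log\log n)$.

## 6 Beyond a Given Graph of Bounded Width

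### 6.1 When the Graph Is Not Given

In practice, one may obtain relations by thresholding co-occurrence frequencies. Say that $i$ and $j$ *$\varepsilon$-overlap* if $(Z_i,Z_j)$ takes each of the values $11$, $10$ and $01$ with probability greater than $\varepsilon$. Approximate inclusion is not transitive, so the thresholded relations need not form a consistent graph, and Theorem 1 does not apply.

**Theorem 3.** *Let $\varepsilon>0$, and suppose that no $w+1$ labels pairwise $\varepsilon$-overlap. Then one can compute from the pairwise marginals of $Z$, in polynomial time, a consistent label graph $G^*$ such that*

1. *only pairs that $\varepsilon$-overlap are overlapping in $G^*$, and*
2. *$\delta(G^*,Z)\le17\sqrt{w\varepsilon}$.*

*For $\varepsilon\le4^{-w}/w$, there is a $Z$ satisfying the hypothesis for which every graph with property 1 has repair cost at least $\sqrt{w\varepsilon}/20$.*

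The case $w=1$ is a statement about arbitrary finite families of events. If every two events are within $\varepsilon$ of being nested or disjoint, then each can be changed by $O(\sqrt\varepsilon)$ so that every two are exactly nested or disjoint.

### 6.2 When Overlap Is Unbounded

Let $\mathrm{RS}(n,s)$ be the largest $t$ for which some graph on $n$ vertices has an edge partition into $t$ induced matchings, each with at least $s$ edges. Determining its growth for $s$ proportional to $n$ is a long-standing problem that goes back to Ruzsa and Szemerédi (1978).

**Theorem 4.**

*(a) If $\mathrm{RS}(n,s)\ge t$, then some label graph on $n$ labels has $\delta_G(1/t)\ge s/n$.*

*(b) If some label graph on $n$ labels has $\delta_G(\varepsilon)\ge\delta>0$, then $\mathrm{RS}(4n,\delta n/8)\ge\delta/(16\varepsilon)$.*

The hypercube gives an example with violation rate $1/(2\log_2n)$ and repair cost at least $1/4$. Fischer et al. (2002) construct graphs with $n^{\Omega(1/\log\log n)}$ induced matchings of linear size. These give constant repair cost at violation rate $n^{-\Omega(1/\log\log n)}$. Some restriction on the label graph is therefore necessary.

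## 7 Conclusion

When few labels overlap pairwise, soft label relations can be made exact at a cost independent of the number of labels. We found the optimal rate, its exact order for every tree, and the obstruction in the general case. A repair restores consistency, and we do not claim that it improves accuracy. The factor $\sqrt w$ is proved optimal only for small $\varepsilon$, and an analogue of Theorem 2 for graphs with overlap remains open.

**Reproducibility Statement.** This paper is theoretical and reports no experiments. Appendices A–E contain all proofs.

---

# Supplementary Materials

Appendix A proves three lemmas used throughout. Appendices B–E prove Theorems 1–4 in order.

## A Definitions and Lemmas

A *cover* of $z$ is a set of labels that meets every violated pair. For weights $\nu\ge0$ on the labels, let $\tau_\nu(z)$ be the least weight of a cover. Let $\tau^*_\nu(z)$ be its fractional version: the minimum of $\sum_i\nu_ic_i$ over $c\in[0,1]^n$ with $c_i+c_j\ge1$ on violated pairs. Rounding at $1/2$ gives $\tau^*_\nu\le\tau_\nu\le2\tau^*_\nu$.

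**Lemma 1.** *Let $G$ satisfy (1), and let $S$ be a cover of $z$. Then some valid assignment agrees with $z$ outside $S$.*

*Proof.* Let $U=\{u\notin S:z_u=1\}$. Set $z'_v=1$ exactly when $v\succeq u$ for some $u\in U$.

Then $z'$ is on throughout $U$. If $v\notin S$ had $z_v=0$ and $z'_v=1$, some violated pair $\{u,v\}$ would miss $S$. So $z'$ agrees with $z$ outside $S$.

By construction, $z'$ violates no subsumption. Suppose $v\perp v'$, where $v\succeq u$, $v'\succeq u'$ and $u,u'\in U$. Then (1) gives $u\perp u'$, which is again a violated pair missing $S$. ∎

In particular, any values on two labels that do not violate their relation extend to a valid assignment. Hence the sets $\{z\text{ valid}:z_i=1\}$ realize $G$, and (1) implies consistency. The converse is immediate. This is the standard representation of event structures (Nielsen et al., 1981).

**Lemma 2.** *$\delta(G,Z)=\max_\nu\mathbb E\,\tau_\nu(Z)$, where $\nu$ ranges over probability vectors.*

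*Proof.* A repair is a mixture of the finitely many maps from assignments to valid assignments. By the minimax theorem,

$$\delta(G,Z)=\max_\nu\ \mathbb E\min_{z'\text{ valid}}\sum_i\nu_i\mathbf 1\{z'_i\ne Z_i\}.$$

The labels changed by a valid $z'$ form a cover. By Lemma 1, every cover contains such a set of changed labels. So the inner minimum is $\tau_\nu(Z)$. ∎

**Lemma 3.** *If $G$ has width at most $w$, then for every $z$ and every $\nu\ge0$,*

$$\tau^*_\nu(z)^2\le w\sum_{(i,j)}\nu_i\nu_j\,\mathbf 1\{z\text{ violates }\{i,j\}\},$$

*where the sum is over ordered pairs.*

*Proof.* Call two violated pairs $e,e'$ *linked* if some $i\in e$ and $j\in e'$ form a violated pair. Every pair is linked to itself and to any pair with which it shares a label.

We claim that at most $w$ violated pairs can be mutually unlinked. Write such pairs as $\{a_s,b_s\}$ with $z_{a_s}=1$, where either

- $a_s\perp b_s$ and $z_{b_s}=1$, or
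- $a_s\prec b_s$ and $z_{b_s}=0$.

Let $s\ne t$. If $a_s\perp a_t$, then $\{a_s,a_t\}$ is violated. If $a_s\prec a_t$, then (1) shows that $a_s$ has the same relation to $b_t$ as $a_t$ does, so $\{a_s,b_t\}$ is violated. Either case would link the two pairs. Hence the labels $a_s$ overlap pairwise, which proves the claim.

By linear programming duality, there are weights $f_e\ge0$ on violated pairs with $\sum_ef_e=\tau^*_\nu(z)$ and $g_i:=\sum_{e\ni i}f_e\le\nu_i$.

We use the theorem of Motzkin and Straus (1965) in the following form. If a graph with adjacency matrix $A$ has no independent set of size $w+1$, then $f^\top(I+A)f\ge(\sum_ef_e)^2/w$ for all $f\ge0$. Applied to the graph of links, it gives

$$\frac{\tau^*_\nu(z)^2}{w}\le\sum_{(e,e')\text{ linked}}f_ef_{e'}\le\sum_{(i,j)\text{ violated}}g_ig_j\le\sum_{(i,j)\text{ violated}}\nu_i\nu_j.\qquad∎$$

## B Proof of Theorem 1

### B.1 Upper Bound

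Let $\nu$ be a probability vector. Lemma 3 gives $\mathbb E\,\tau_\nu^*(Z)^2\le w\varepsilon$, so $\mathbb E\,\tau^*_\nu(Z)\le\sqrt{w\varepsilon}$. Lemma 2 and $\tau_\nu\le2\tau^*_\nu$ give $\delta(G,Z)\le2\sqrt{w\varepsilon}$.

On a dataset, we may restrict (2) to $c\le1$. By the minimax theorem, its optimal value is $\lambda^*=\max_\nu\mathbb E\,\tau^*_\nu(Z)$. This is at most both $\sqrt{w\varepsilon}$ and $\delta(G,Z)$. On each point the erased labels form a cover, and each label is erased on at most a $2\lambda^*$ fraction of the points. ∎

### B.2 Lower Bound

**The case $w=1$.** Take $d=\lfloor\varepsilon^{-1/2}\rfloor+1$ mutually exclusive labels, so that $\binom d2\varepsilon\le1$. For each pair, let exactly that pair be on with probability $\varepsilon$. Otherwise let all labels be off. With uniform $\nu$, Lemma 2 gives

$$\delta(G,Z)\ge\frac{\binom d2\varepsilon}{d}=\frac{(d-1)\varepsilon}2\ge\frac{\sqrt\varepsilon}4 .$$

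**The case $w\ge2$.** Let $r$ be the largest even number not exceeding $w$, so $r-1\ge w/3$. Put $L_0=\sqrt{2/((r-1)\varepsilon)}$. The assumption on $\varepsilon$ gives $L_0\ge2^r$, so there is an integer $K$ with $L:=2^rK\in[L_0,2L_0]$.

The labels are the triples $(a,v,c)\in[r]\times\{0,1\}^r\times[K]$. They form $r$ groups of size $L$, indexed by $a$. Two distinct labels $(a,v,c)$ and $(a',v',c')$ are exclusive if $a=a'$ or $v_{a'}=v'_a$. Otherwise they overlap. This graph satisfies (1) and has width at most $r$.

Generate $Z$ as follows.

1. Draw a uniform perfect matching $M$ of $[r]$.
2. Draw a uniform matrix $V\in\{0,1\}^{r\times r}$ subject to the condition that, for $a\ne b$, we have $V_{ab}=V_{ba}$ exactly when $\{a,b\}\in M$.
3. For each $a$, turn on the label $(a,V_{a\cdot},c_a)$, where the $c_a$ are independent and uniform. All other labels are off.

Two labels in one group are never both on. An exclusive pair in groups $a\ne b$ can be on only if $\{a,b\}\in M$, which has probability $1/(r-1)$. Given this event, rows $a$ and $b$ are uniform subject to one equality. So the pair is violated with probability $2/((r-1)L^2)\le\varepsilon$.

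Every outcome violates $r/2$ disjoint pairs. With uniform $\nu$ on the $rL$ labels,

$$\delta(G,Z)\ge\frac1{2L}\ge\sqrt{\frac{(r-1)\varepsilon}{32}}\ge\frac{\sqrt{w\varepsilon}}{10}.\qquad∎$$

## C Proof of Theorem 2

Put $H=\min\{h,1/\varepsilon\}$ and $\gamma=(4+\log_2H)\varepsilon$. Throughout the upper bound, $Z$ has violation rate at most $\varepsilon$.

### C.1 Chains

**Lemma 4.** *The restriction of $Z$ to any chain has a repair that never changes the top label and changes each other label with probability at most $\gamma$.*

*Proof.* Number the chain $1,2,\dots$ from the top. Let $p_i=\Pr[Z_i=1]$ and $m_i=\min_{j\le i}p_j$. Split the chain into consecutive blocks according to the value of $\lfloor(p_1-m_i)/\varepsilon\rfloor$. There are at most $\min\{h,1/\varepsilon+1\}$ blocks. Call the first label of each block its *leader*.

A leader $\ell$ has $p_\ell=m_\ell$. So any label $i$ in its block has $p_i\ge m_i>p_\ell-\varepsilon$, and

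$$\Pr[Z_i\ne Z_\ell]=2\Pr[Z_\ell=0,Z_i=1]+p_\ell-p_i\le3\varepsilon.$$

We first repair the leaders. If the top label is off, set all leaders off. Otherwise keep it on, and run a balanced binary search on the at most $H$ other leaders. A queried leader that is on sets itself and all undecided leaders above it on. A queried leader that is off sets itself and all undecided leaders below it off.

The result is valid. A leader changes only if it forms a violated pair with the top label or with one of its at most $\log_2H$ ancestors in the search tree. This has probability at most $(1+\log_2H)\varepsilon$. Finally, let each label copy the repaired value of its leader. ∎

### C.2 Upper Bound

Fix a probability vector $\nu$. We use a weighted form of the long-path decomposition (Bender and Farach-Colton, 2004).

Let $m(v)$ be the largest weight of a downward path that starts at $v$. Order the children of every node, including the virtual root, by decreasing $m$. Joining each non-leaf label to its first child partitions the labels into chains. The chain with top $v$ has weight $m(v)$, so

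$$\sum_{v\text{ a top}}m(v)=1. \tag{3}$$

Apply Lemma 4 to every chain, and call the result $\tilde Z$. The expected weight of the changed labels is at most $\gamma$.

Regard the virtual root as on. Define the *successor* of a node that is on in $\tilde Z$ to be its first child that is on, if there is one. Following successors partitions the nodes that are on into downward *runs*. Keep the run that starts at the virtual root and turn all other runs off. The result is valid.

A discarded run starts at a label $v$ that is on and has either a parent that is off or an earlier sibling that is on. This cannot happen for the first child of a label, because $\tilde Z$ is valid on each chain. So $v$ is a top, and $\tilde Z_v=Z_v$.

The parent of $v$ changed with probability at most $\gamma$. Among the at most $\Delta-1$ earlier siblings, all except possibly the first are tops and did not change. Therefore

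$$\Pr[v\text{ starts a discarded run}]\le(\varepsilon+\gamma)+\big((\Delta-1)\varepsilon+\gamma\big)=\Delta\varepsilon+2\gamma.$$

Such a run has weight at most $m(v)$. By (3), $\mathbb E\,\tau_\nu(Z)\le\Delta\varepsilon+3\gamma$. Lemma 2 and Theorem 1 now give

$$\delta_G(\varepsilon)\le\min\{2\sqrt\varepsilon,\Delta\varepsilon\}+12\varepsilon+3\varepsilon\log_2H\le14B,$$

where we used $\varepsilon\le\min\{\sqrt\varepsilon,\Delta\varepsilon\}$.

### C.3 Lower Bound

**Depth.** Suppose $h\ge2$, and let $k=\lfloor\log_2H\rfloor\ge1$. Split a longest chain into $2^k$ nonempty consecutive groups. Labels in one group will share a value, and labels outside the chain are always off.

There are $2^k-1\le1/\varepsilon$ dyadic intervals $I$ containing at least two groups. For each of them, use the following assignment with probability $\varepsilon$:

- the groups above $I$ and the lower half of $I$ are on;
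- the upper half of $I$ and the groups below $I$ are off.

With the remaining probability, all labels are off.

The chain contains all ancestors of its members. So a violated pair consists of one label in each half of $I$, and the pair determines $I$. The violation rate is thus at most $\varepsilon$.

Let $\nu$ be uniform on one label from each group. The assignment for $I$ has $\tau_\nu\ge|I|/2^{k+1}$. Summing over the $k$ scales gives

$$\delta_G(\varepsilon)\ge\frac{k\varepsilon}2\ge\frac{\varepsilon\log_2H}4 .$$

The final bound is trivial when $h=1$.

**Branching.** Suppose $\Delta\ge2$. Take $d=\min\{\Delta,\lfloor\varepsilon^{-1/2}\rfloor+1\}$ children of one node. Keep their ancestors on, use the pair construction of Appendix B.2 on these children, and keep all other labels off. This gives

$$\delta_G(\varepsilon)\ge\frac{(d-1)\varepsilon}2\ge\frac{\min\{\sqrt\varepsilon,\Delta\varepsilon\}}4 .$$

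If $\Delta=1$, then $h\ge2$, and the same conclusion follows from $\delta_G(\varepsilon)\ge k\varepsilon/2$. Averaging the two bounds gives $\delta_G(\varepsilon)\ge B/8$. ∎

## D Proof of Theorem 3

### D.1 Constructing the Graph

Number the labels so that $p_i=\Pr[Z_i=1]$ is nondecreasing. Call $i$ *large* if $p_i>(4w-1)\varepsilon$, and *small* otherwise. For large labels $i<j$:

- draw an *arrow* $i\to j$ if $\Pr[Z_i=1,Z_j=0]\le\varepsilon$;
- say that $i$ and $j$ *clash* if $\Pr[Z_i=Z_j=1]\le\varepsilon$.

Since $p_i\le p_j$, the value $01$ is at least as likely as $10$. So two large labels with neither an arrow nor a clash $\varepsilon$-overlap.

Write $i\preceq j$ if there is a directed path, possibly empty, from $i$ to $j$. For large labels, write $i\perp j$ if some $a\succeq i$ and $b\succeq j$ clash. Make each small label exclusive to all other labels. This defines $G^*$.

We claim that every shortest directed path has at most $2w-1$ arrows. Otherwise, take its vertices at positions $0,2,\dots,2w$. No arrow joins two of them. Any two of them, $i<j$, satisfy

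$$\Pr[Z_i=Z_j=1]\ge p_i-2w\varepsilon>\varepsilon,$$

so they do not clash. We would have $w+1$ labels that pairwise $\varepsilon$-overlap, a contradiction.

It follows that $i\perp j$ for large labels implies

$$\Pr[Z_i=Z_j=1]\le\big(2(2w-1)+1\big)\varepsilon=(4w-1)\varepsilon.$$

Hence no large label satisfies $i\perp i$. The other conditions in (1) hold by construction, so $G^*$ is consistent. An overlapping pair of $G^*$ consists of large labels with neither an arrow nor a clash. This proves property 1, and shows that $G^*$ has width at most $w$.

### D.2 Sharing Paths

Applying Theorem 1 at this point would give only $O(w\sqrt\varepsilon)$. We remove the extra factor by showing that paths from one label can share most of their arrows.

**Lemma 5.** *Let $i$ be large, and let $T$ be a set of at most $w$ labels $a\succeq i$. Then*

$$\Pr[Z_i=1\text{ and }Z_a=0\text{ for some }a\in T]\le4w\varepsilon.$$

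*Proof.* Choose a tree of arrows directed away from $i$ that contains $T$ and has as few vertices as possible. It suffices to show that it has at most $4w$ arrows, because the event in the lemma forces $(Z_u,Z_v)=(1,0)$ on one of its arrows $u\to v$.

Every non-root leaf lies in $T$, so at most $w$ vertices have two or more children. Let $X$ be the set of vertices outside $T\cup\{i\}$ that have exactly one child.

Let $v$ be the child of $x\in X$. No tree vertex $u\ne x$ has an arrow to $v$. Indeed, such a $u$ would satisfy $u<v$, so it would not be a descendant of $x$. We could then attach $v$ to $u$ and delete $x$, contradicting minimality.

Thus the only arrows among the $|X|$ children of vertices in $X$ are tree arrows. Coloring these children by the parity of their depth gives at least $|X|/2$ of them with no arrows between them. No two of them clash, since $i\perp i$ is false. They therefore pairwise $\varepsilon$-overlap, and $|X|\le2w$.

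Every non-root vertex lies in $T$, lies in $X$, or has at least two children. So the tree has at most $w+2w+w$ arrows. ∎

### D.3 Bounding the Repair Cost

Fix a probability vector $\nu$. For each large $i$ and each label $j$, define a label $a_{ij}\succeq i$ as follows.

- If $i\prec j$, set $a_{ij}=j$.
- If $j$ is large and $i\perp j$, choose a clashing pair $a_{ij}\succeq i$ and $a_{ji}\succeq j$, once for the unordered pair.
- Otherwise set $a_{ij}=i$.

Let

$$q_i=Z_i\sum_j\nu_j\,\mathbf 1\{Z_{a_{ij}}=0\}.$$

Draw $w$ labels $j$ independently from $\nu$, and apply Lemma 5 to the corresponding labels $a_{ij}$. This gives $\mathbb E[1-(1-q_i)^w]\le4w\varepsilon$. Since $1-(1-q)^w\ge\frac12\min\{1,wq\}$, we obtain

$$\Pr[q_i>1/w]\le8w\varepsilon,\qquad \mathbb E\big[q_i\mathbf 1\{q_i\le1/w\}\big]\le8\varepsilon. \tag{4}$$

Erase each small label that is on and each large label with $q_i>1/w$. The expected erased weight is at most $8w\varepsilon$. Let $\nu'$ be $\nu$ with the erased coordinates set to zero.

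A violated pair $\{i,j\}$ of unerased labels consists of large labels, and at least one of the following holds:

- $Z_i=1$ and $Z_{a_{ij}}=0$;
- $Z_j=1$ and $Z_{a_{ji}}=0$;
- $i\perp j$, and the clashing labels $a_{ij}$ and $a_{ji}$ are both on.

By (4),

$$\mathbb E\sum_{(i,j)}\nu'_i\nu'_j\,\mathbf 1\{Z\text{ violates }\{i,j\}\}\le8\varepsilon+8\varepsilon+\varepsilon=17\varepsilon.$$

Lemma 3 gives $\mathbb E\,\tau_{\nu'}(Z)\le2\sqrt{17w\varepsilon}$. Adding the erased labels to the cover and using Lemma 2 yields

$$\delta(G^*,Z)\le8w\varepsilon+2\sqrt{17w\varepsilon}.$$

This is at most $17\sqrt{w\varepsilon}$ when $w\varepsilon\le1$. Otherwise property 2 is trivial.

### D.4 Sharpness

Take $G$ and $Z$ from Appendix B.2. No exclusive pair of $G$ $\varepsilon$-overlaps, so the hypothesis holds. In any graph with property 1, each such pair is exclusive or nested.

If all these pairs remain exclusive, the lower bound of Appendix B.2 applies unchanged. If one becomes nested, say $i\prec j$, the repair cost is at least $\frac12\Pr[Z_i=1,Z_j=0]$. For $w=1$ we have $d\ge3$, and this is $(d-2)\varepsilon/2\ge\sqrt\varepsilon/8$. For $w\ge2$ we have $L\ge4$, and it is at least

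$$\frac12\Big(\frac1L-\frac2{L^2}\Big)\ge\frac1{4L}\ge\frac{\sqrt{w\varepsilon}}{20}.\qquad∎$$

## E Proof of Theorem 4

**(a)** Take the vertices of the Ruzsa–Szemerédi graph as labels. Make adjacent vertices exclusive and all other pairs overlapping. Let $Z$ indicate the vertex set of a uniformly chosen matching. Since the matchings are induced, each edge is violated only by its own matching, so the violation rate is at most $1/t$. Every cover has at least $s$ labels, and Lemma 2 with uniform $\nu$ gives $\delta(G,Z)\ge s/n$.

The example in Section 6.2 uses a well-known decomposition of the hypercube $\{0,1\}^k$, for $k\ge2$ and $n=2^k$. Fix a coordinate and a parity. The vertices whose other coordinates have that parity induce a matching with $n/4$ edges. These $2k$ matchings partition the edge set.

**(b)** By Lemma 2, there are $Z$ with violation rate at most $\varepsilon$ and a probability vector $\nu$ with $\mathbb E\,\tau_\nu(Z)\ge\delta$. Make $\lceil n\nu_i\rceil$ copies of label $i$. There are at most $2n$ copies in total.

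For an assignment $z$, join two copies if their labels form a violated pair, and fix a maximal matching $M(z)$ in this graph. The labels all of whose copies are matched form a cover of $z$. Hence $n\tau_\nu(z)/2\le|M(z)|\le n$.

Draw independent samples $Z^1,\dots,Z^t$, where $t=\lceil1/(2\varepsilon)\rceil$. Delete an edge from $M(Z^s)$ if its pair of labels is also violated by another sample, and call the remaining matching $M_s$. Given $Z^s$, each edge is deleted with probability at most $(t-1)\varepsilon\le1/2$. So $\mathbb E|M_s|\ge\delta n/4$.

Fix an outcome with $\sum_s|M_s|\ge t\delta n/4$. Since $|M_s|\le n$, at least $t\delta/8\ge\delta/(16\varepsilon)$ of these matchings have $\delta n/8$ or more edges. Keep only those.

Place the kept matchings on the at most $4n$ vertices of the form (copy, bit): in $M_s$, a copy of label $i$ receives the bit $Z^s_i$. Suppose that an edge of $M_{s'}$ had both endpoints among the vertices of $M_s$, where $s\ne s'$. Then $Z^s$ and $Z^{s'}$ would agree on its two labels. Thus $Z^s$ would violate that pair, and the edge would have been deleted. The kept matchings are therefore edge-disjoint and induced in their union. ∎
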